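# A Note on the Worst Sampling Schedule for Linear Sampled-Data Observers

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a detectable linear system, let $T^*$ be the supremum of the bounds on the sampling gaps that some observer can tolerate, and let $T_u$ be the smallest period at which uniform sampling destroys detectability. We prove that $T^*$ is infinite exactly when $T_u$ is. Otherwise $c\,T_u(\Omega T_u)^{-\varepsilon}\le T^*\le T_u$ for every $\varepsilon>0$, where $\Omega$ is the highest frequency of a non-decaying mode and the non-explicit constant $c>0$ depends only on $\varepsilon$ and the state dimension. The two numbers coincide when the frequencies are rationally independent. In sufficiently high dimension, however, an aperiodic schedule can be worse than all periodic schedules by any prescribed factor. Every bound below $T^*$ is tolerated by an output-predictor observer with time-varying gains.

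## 1. Introduction

An observer that receives its measurements through a network rarely knows in advance when they will arrive. Usually only a bound on the diameter of the sampling schedule, i.e., on its largest gap, is available. Many designs aim to make this bound large. They include Zero-Order-Hold (ZOH) observers [18], inter-sample predictors [9], hybrid observers tuned by matrix inequalities [3] and observers with time-varying gains [20]. Karafyllis, Ahmed-Ali and Giri [8] unified the first two designs by adding a correction term to the output predictor. They tested the result on the harmonic oscillator, because uniform sampling with period $\pi$ makes that system unobservable and so sets a ceiling for every design.

Such a ceiling can be computed for any linear system by the classical theory of pathological sampling periods [6,7]. It takes only uniform schedules into account, whereas the observer must cope with all schedules. This note asks whether the ceiling is the true limit. In particular, if no uniform schedule is harmful, can an irregular schedule with bounded gaps be harmful?

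It is known that irregular sampling can remove pathologies when it is chosen by the designer [11] or at random [14]. For arbitrary schedules, the strongest general results known to us are those of [22,23]. They show that $\Omega\ell/\pi+O(n)$ samples in a window of length $\ell$ determine the state of an observable system of dimension $n$ whose frequencies are at most $\Omega$. This leads to the Nyquist-type guarantee $\pi/\Omega$ for the diameter, which is exact for one output. It makes no use of additional outputs, although two outputs can already move the ceiling from $\pi/\Omega$ to infinity.

For detectable linear systems with any number of outputs, we establish the following facts:

(i) Observers exist for every diameter if and only if no uniform sampling period destroys detectability.

(ii) When the frequencies are rationally independent, the ceiling is the exact limit.

(iii) For arbitrary frequencies, a finite ceiling $T_u$ exceeds the exact limit by a factor of at most $O((\Omega T_u)^\varepsilon)$, uniformly over all systems of a given dimension. The Nyquist-type guarantee is the case $\varepsilon=1$.

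(iv) As the dimension grows, even a test of all periodic schedules can overestimate the limit by an arbitrarily large factor.

The observer that we use has the structure of [8], with Kalman-like gains as in [2]. Its analysis is largely standard. The main work concerns common zeros of exponential sums. Factoring such sums through Laurent polynomials goes back to Ritt [19]. Shapiro [21] conjectured that sums with no common factor have finitely many common zeros, and related sparsity results are known in Nevanlinna theory [13]. We show that every edge of the Newton polytope of a common factor produces a pathological uniform period. For (iii), we count the remaining zeros by the strategy of Pila and Zannier [16]. No conjecture is assumed.

Section 2 contains the statements and Section 3 gives three examples. The proofs are collected in Section 4, and Section 5 discusses what remains open.

**Notation:** The following conventions are used.

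* $|x|$ is the Euclidean norm and $x'$ is the transpose of $x$. Eigenspaces are complex.
* A *schedule* is an increasing sequence $\{t_k\}$ with $t_0=0$ and $t_k\to+\infty$. Its *diameter* is $\sup_k(t_{k+1}-t_k)$. It is *uniform* if $t_k=k\tau$, and *periodic* if the sequence of its gaps is periodic.
* $\mathbb C^*=\mathbb C\setminus\{0\}$. For $\zeta\in(\mathbb C^*)^d$, $a\in\mathbb Z^d$ and $\varphi\in\mathbb R^d$, we write $\zeta^a=\prod_j\zeta_j^{a_j}$ and $E(\varphi)=(e^{2\pi i\varphi_1},\dots,e^{2\pi i\varphi_d})$.
* The *Newton polytope* $\mathcal N(F)$ of a scalar or vector Laurent polynomial $F$ is the convex hull of the exponents that have a non-zero coefficient. An integer vector is *primitive* if its entries have greatest common divisor 1.

## 2. Main Results

Consider the system

$$\dot x=Ax+Bu,\qquad y(t_k)=Cx(t_k)+\xi(t_k),\qquad x\in\mathbb R^n,\ y\in\mathbb R^p, \tag{2.1}$$

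where $u$ is a known, measurable and locally bounded input and $\xi$ is the measurement noise. Our standing assumption is the following.

**(D)** *The pair $(C,A)$ is detectable.*

Let $X_+\subseteq\mathbb R^n$ be the spectral subspace of the eigenvalues of $A$ with non-negative real part, and let $\Omega\ge0$ be the largest imaginary part of these eigenvalues. We leave aside the trivial case $X_+=\{0\}$. A schedule is called *blind* if there is $x\in X_+\setminus\{0\}$ with

$$Ce^{At_k}x=0,\qquad k=0,1,2,\dots \tag{2.2}$$

Under a blind schedule, the solutions $0$ and $e^{At}x$ give the same data and do not approach each other. Therefore no observer of any kind can converge for all initial states.

Let $T^*$, $T_{per}$ and $T_u$ be the infima of the diameters of all blind schedules, of the periodic ones and of the uniform ones, respectively, with $\inf\emptyset=+\infty$. Then

$$\pi/\Omega\le T^*\le T_{per}\le T_u. \tag{2.3}$$

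The first inequality is the Nyquist-type guarantee, recalled in Section 4.

The number $T_u$ is given by finitely many rank tests [6]. The period $\tau$ is blind if and only if, for some eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$,

$$C\ \text{ is not injective on }\ \bigoplus_{k\in\mathbb Z}\ker\big(A-(\lambda+2\pi ik/\tau)I\big). \tag{2.4}$$

We first show that blind schedules are the only obstruction to observer design. Consider the observer of [8], with gains that are now allowed to depend on time:

$$\begin{aligned}
\dot z&=Az+Bu+R(t)(w-Cz),\\
\dot w&=C(Az+Bu)-K(t)(w-Cz),\quad t\in[t_k,t_{k+1}),\qquad w(t_k)=y(t_k).
\end{aligned}\tag{2.5}$$

Choose coordinates in which $A=\operatorname{diag}(A_+,A_-)$ and $C=[C_+\ \ C_-]$, where $A_+$ acts on $X_+$ and $A_-$ is Hurwitz. Set $H(t)=C_+e^{A_+(t_k-t)}$ for $t\in[t_k,t_{k+1})$, and define

$$\begin{gathered}
\dot S=-S-A_+'S-SA_++H'H,\qquad S(0)=I,\\
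R=\begin{bmatrix}S^{-1}H'\\0\end{bmatrix},\qquad K=(H-C_+)S^{-1}H'.
\end{gathered}\tag{2.6}$$

These gains use only past sampling times. In general, $K$ gives neither the inter-sample predictor ($K=0$) nor the ZOH observer ($K=-CR$).

**Theorem 2.1:** *Suppose that (D) holds and that no schedule of diameter at most $T>0$ is blind. Then there exist $M,\sigma,\gamma>0$ such that, for every schedule of diameter at most $T$, every solution of (2.1), (2.5), (2.6) satisfies*

$$|z(t)-x(t)|\le Me^{-\sigma t}|z(0)-x(0)|+\gamma\max_{t_k\le t}|\xi(t_k)|,\qquad t\ge0. \tag{2.7}$$

Thus $T^*$ is the exact limit for sampled-data observers. The next two theorems compare it with $T_u$.

**Theorem 2.2:** *Suppose that (D) holds.*

*(a) $T^*=+\infty$ if and only if $T_u=+\infty$.*

*(b) Suppose that, for each $\alpha\ge0$, the distinct positive imaginary parts of the eigenvalues with real part $\alpha$ are linearly independent over $\mathbb Q$. Then $T^*=T_u$.*

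**Theorem 2.3:** *For every $n\ge1$ and $\varepsilon>0$ there exists $c=c(n,\varepsilon)>0$ such that the following statements hold for every system (2.1) of dimension $n$ that satisfies (D).*

*(a) If $T_u<+\infty$, then*

$$c\,T_u\,(\Omega T_u)^{-\varepsilon}\le T^*\le T_u. \tag{2.8}$$

*(b) If $A$ is diagonalizable with purely imaginary spectrum, then the state is determined by any set of more than*

$$c^{-1}(1+\Omega\ell)^{\varepsilon}\,(1+\ell/T_u) \tag{2.9}$$

*noiseless samples taken at distinct times in an interval of length $\ell$. Here $T_u=+\infty$ is allowed.*

The constant does not depend on the number of outputs, on the spacing or arithmetic of the eigenvalues, or on how close the rank tests (2.4) are to failing. When $T_u=+\infty$, the number of samples in (2.9) grows like $\ell^\varepsilon$, whereas the bounds of [22,23] grow linearly in $\ell$.

For one output, (2.4) holds with $\tau=\pi/\Omega$ whenever $\Omega>0$, so all four numbers in (2.3) coincide. Our last result shows that this fails for several outputs.

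**Theorem 2.4:** *Let $d\ge2$ be an integer and let $\delta\in(0,1)$. There exist observable systems with simple, purely imaginary eigenvalues and finite $T_u$ such that, respectively,*

*(a) $n=2d+1$, $p=d+1$ and $T_u>(d-\delta)\,T_{per}$;*

*(b) $n=3^d$, $p=2^d$ and $T_u=T_{per}>(d-\delta)\,T^*$.*

## 3. Illustrative Examples

**Example 3.1:** For the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, $y=x_1$, we have $T^*=T_u=\pi$. In [8], optimizing a constant $K$ for a fixed constant $R$ certifies diameters below $0.37589$. With the time-varying gains (2.6), the same structure tolerates every diameter below $\pi$.

**Example 3.2:** Consider an undamped structure with $N\ge2$ modes, observed by one position sensor and one velocity sensor:

$$\ddot q_j=-\omega_j^2q_j+u_j,\qquad y_1=\sum_{j=1}^Nq_j,\qquad y_2=\sum_{j=1}^N\dot q_j,\qquad 0<\omega_1<\dots<\omega_N. \tag{3.1}$$

With $y_1$ alone, $T^*=\pi/\omega_N$. With both outputs, $C$ maps the eigenvectors to $(1,\pm i\omega_j)'$. Any two of these vectors are independent and any three are dependent. By (2.4), a period $\tau$ is blind exactly when three of the numbers $\pm\omega_j$ are congruent modulo $2\pi/\tau$.

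If the $\omega_j$ are rationally independent, this never happens. Theorems 2.1 and 2.2 then give (2.7) for every finite $T$, however many modes there are.

Suppose instead that the $\omega_j$ are integers and that no three of the $\pm\omega_j$ are congruent modulo an integer larger than $L$. Then $2\pi/L\le T_u\le2\pi$. For $\varepsilon<1$, estimate (2.8) gives $T^*\ge c\,\omega_N^{-\varepsilon}/L$, to be compared with the Nyquist-type guarantee $\pi/\omega_N$.

**Example 3.3:** Let $\mu_1,\dots,\mu_d>0$ be rationally independent, let $\kappa>0$ and set $\mathcal B=\{-\frac12,\frac12\}^d$. Put $g_\beta=1$ for $\beta=\pm(\frac12,\dots,\frac12)$ and $g_\beta=\kappa$ for all other $\beta\in\mathcal B$. Consider

$$\dot x_a=i(a'\mu)\,x_a,\quad a\in\{-1,0,1\}^d,\qquad y_b=\sum_{\beta\in\mathcal B}g_\beta\,x_{b+\beta},\quad b\in\mathcal B. \tag{3.2}$$

With the constraint $x_{-a}=\bar x_a$, this is a real system with $3^d$ states and $2^d$ outputs. The solution with $x_a(0)=1$ for all $a$ has the outputs

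$$y_b(t)=e^{i(b'\mu)t}\,\psi(t),\qquad \psi(t)=\sum_{\beta\in\mathcal B}g_\beta\,e^{i(\beta'\mu)t}. \tag{3.3}$$

All of them vanish at the zeros of the real function $\psi$. Zero sets of this kind occur in the Fourier quasicrystals of Kurasov and Sarnak [12].

For $d=2$, $\mu=(1,\sqrt2)'$ and $\kappa=0.1$, we get

$$\psi(t)=2\cos\frac{(\sqrt2+1)t}{2}+0.2\cos\frac{(\sqrt2-1)t}{2}.$$

Consecutive zeros are at most $2(\pi+2\arcsin0.1)/(\sqrt2+1)<2.77$ apart, so $T^*<2.77$. The proof of Theorem 2.4 shows that $T_{per}=2\pi/\sqrt2>4.44$. Hence no observer tolerates all schedules of diameter at most 3, although none of the periodic ones is blind.

## 4. Proofs of Main Results

**Proof of Theorem 2.1:** Let $\rho(s)$ be the last sampling time not exceeding $s$. We claim that there exist $\ell,\beta>0$ such that, for all schedules of diameter at most $T$,

$$\int_a^{a+\ell}\big|C_+e^{A_+(\rho(s)-a)}x\big|^2ds\ge\beta|x|^2,\qquad a\ge0,\ x\in X_+. \tag{4.1}$$

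If not, there are unit vectors $x_j\to x$ and functions $\rho_j(s)\in[s-T,s]$ with

$$\int_0^j|C_+e^{A_+\rho_j(s)}x_j|^2ds\to0.$$

Suppose that $C_+e^{A_+t}x$ has no zero on some interval $[b,b+T]$ with $b\ge0$. Then, for some $\delta>0$ and all large $j$, we have $|C_+e^{A_+t}x_j|\ge\delta$ on $[b,b+T+\delta]$. The above integrand is then at least $\delta^2$ on $[b+T,b+T+\delta]$, which is impossible.

Hence the analytic function $C_+e^{A_+t}x$ either vanishes identically or has an unbounded sequence of zeros with gaps at most $T$. A time shift gives a blind schedule of diameter at most $T$. This contradiction proves (4.1).

The solution of (2.6) satisfies

$$x'S(t)x=e^{-t}|e^{-A_+t}x|^2+\int_0^te^{-(t-s)}\big|C_+e^{A_+(\rho(s)-t)}x\big|^2ds.$$

Since $e^{-A_+t}$ grows at most polynomially, $S(t)$ is bounded above. The first term bounds $S(t)$ below for $t\le\ell$, and (4.1) with $a=t-\ell$ does so for $t\ge\ell$. Thus $c_1I\le S(t)\le c_2I$, with $c_1,c_2>0$ independent of the schedule.

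Write $z-x=(e_+,e_-)$ and $\eta=w-Cz$. Between samples,

$$\dot e_+=A_+e_++S^{-1}H'\eta,\qquad \dot e_-=A_-e_-,\qquad \dot\eta=-HS^{-1}H'\eta,\qquad \dot H=-HA_+.$$

It follows that $\eta+He_+$ is constant on $[t_k,t_{k+1})$, with value $\xi(t_k)-C_-e_-(t_k)$. The continuous function $V=e_+'Se_+$ therefore satisfies

$$\dot V=-V+|\eta+He_+|^2-|\eta|^2\le-V+|\xi(t_k)-C_-e_-(t_k)|^2.$$

Since $e_-$ decays exponentially and $t_k\ge t-T$, integration yields (2.7). ◁

The proofs of Theorems 2.2 and 2.3 concern exponential sums

$$Y(t)=\sum_{j=1}^Nv_je^{2\pi i\nu_jt},\qquad v_j\in\mathbb C^p\setminus\{0\},\quad \nu_j\in\mathbb R\ \text{ distinct}. \tag{4.2}$$

Let $W=\max_j\nu_j-\min_j\nu_j$. Let $\Theta$ be the largest $\theta>0$ for which some linearly dependent subfamily of the $v_j$ has all its frequencies $\nu_j$ congruent modulo $\theta$. Set $\Theta=0$ if there is no such $\theta$. We use the following classical bound, which also underlies [22,23].

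**(F1)** [17, Part III, Problem 206.2] *A non-zero scalar sum of the form (4.2) has at most $N-1+W\ell$ zeros in an interval of length $\ell$.*

**Lemma 4.1:** *Suppose that (D) holds and that a blind schedule of diameter at most $T$ exists. Then there is a sum (4.2) with $2\le N\le n$, $W\le\Omega/\pi$ and $\Theta\le1/T_u$ that, for every $\ell>0$, has more than $\ell/T$ zeros in some interval of length $\ell$. Its set of frequencies is symmetric about $0$, and the numbers $\alpha+2\pi i\nu_j$ are eigenvalues of $A$ for a common $\alpha\ge0$.*

**Proof:** Let $x$ satisfy (2.2). Keeping the terms of fastest growth in the Jordan expansion gives

$$e^{At}x=t^he^{\alpha t}\Big(\sum_{j=1}^Nx_je^{2\pi i\nu_jt}+o(1)\Big),\qquad t\to+\infty,$$

where $x_j$ is an eigenvector for $\alpha+2\pi i\nu_j$. The frequencies are symmetric because $x$ is real. By (D), $v_j=Cx_j\ne0$. The corresponding sum satisfies $Y(t_k)\to0$.

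By Dirichlet's approximation theorem, there are $s_l\to+\infty$ with $e^{2\pi i\nu_js_l}\to1$ for all $j$. Then $Y(\cdot+s_l)\to Y$ uniformly. If $J$ is a closed interval of length $T$, then $J+s_l$ contains a sampling time for all large $l$, so $\min_J|Y|=0$. Thus $N\ge2$ and consecutive zeros of $Y$ are at most $T$ apart. A closed interval of length $\ell$ that starts at a zero contains more than $\ell/T$ zeros.

Finally, suppose that $\sum c_jv_j=0$ is a non-trivial relation among terms whose frequencies are congruent modulo $\theta$. Then $\sum c_jx_j$ is a non-zero vector of $\ker C$, so (2.4) holds with $\tau=1/\theta$. Hence $\Theta\le1/T_u$. ◁

Applying (F1) to a non-zero component of $Y$ and letting $\ell\to+\infty$ gives $1/T\le W$. This is the first inequality of (2.3).

Suppose now that $\nu_j=a_j'\mu$ with $a_j\in\mathbb Z^d$ and $\mu\in\mathbb R^d$. Then

$$Y(t)=F(E(\mu t)),\qquad F(\zeta)=\sum_{j=1}^Nv_j\zeta^{a_j}=g(\zeta)G(\zeta), \tag{4.3}$$

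where $g$ is a greatest common divisor of the components of $F$ in the ring of Laurent polynomials. We normalize $g$ to have a non-zero constant term. Since $\mathcal N(F)=\mathcal N(g)+\mathcal N(G)$, we get

$$\mathcal N(G)\subseteq\mathcal N(F),\qquad \mathcal N(g)\subseteq\mathcal N(F)-\mathcal N(F). \tag{4.4}$$

The components of $G$ have no common factor. Hence $Z(G)=\{\zeta\in(\mathbb C^*)^d:G(\zeta)=0\}$ has dimension at most $d-2$, and it is empty when $d=1$. Let $W_g$ be the length of the interval $\{a'\mu:a\in\mathcal N(g)\}$.

The next lemma links irregular schedules to uniform ones.

**Lemma 4.2:** *If a primitive vector $q$ is parallel to an edge of $\mathcal N(g)$, then $|q'\mu|\le\Theta$. (A segment counts as its own edge.)*

**Proof:** Choose a linear functional whose maximum over $\mathcal N(g)$ is attained exactly on that edge. Let $F_0,g_0,G_0$ consist of the terms of $F,g,G$ whose exponents maximize this functional. Then $F_0=g_0G_0$. Moreover, $g_0=\zeta^bP(\zeta^q)$, where the polynomial $P$ has at least two terms and therefore has a root $\lambda\ne0$.

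Take an exponent $a$ of $G_0$. The terms of $G_0$ with exponents in $a+\mathbb Zq$ add up to $\zeta^a\Gamma(\zeta^q)$, where $\Gamma\ne0$. The terms of $F$ with exponents $a_j=a+b+k_jq$, $k_j\in\mathbb Z$, then add up to $\zeta^{a+b}P(\zeta^q)\Gamma(\zeta^q)\ne0$. For this non-empty set of indices,

$$\sum_jv_j\lambda^{k_j}=P(\lambda)\Gamma(\lambda)=0.$$

These $v_j$ are therefore dependent, and their frequencies differ by integer multiples of $q'\mu$. ◁

**Lemma 4.3:** *If $Y$ is as in Lemma 4.1 and $\mu_1,\dots,\mu_d$ in (4.3) are rationally independent, then $1/T\le W_g$.*

**Proof:** Fix $\delta>0$. We first find a polynomial $f\ne0$ that vanishes on $Z(G)$ and whose frequencies $a'\mu$ lie in an interval of length $\delta$. If $d=1$, take $f=1$.

If $d\ge2$, consider the exponents $a\in\{0,\dots,D\}^d$. By the pigeonhole principle, at least $c_3D^{d-1}$ of them have $a'\mu$ in one interval of length $\delta$, with $c_3>0$ independent of $D$. Since $\dim Z(G)\le d-2$, the restrictions to $Z(G)$ of the polynomials of degree at most $dD$ span a space of dimension $O(D^{d-2})$. For large $D$, a non-trivial combination $f$ of the selected monomials therefore vanishes on $Z(G)$.

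By rational independence, $(gf)(E(\mu t))$ is a non-zero scalar sum. It vanishes at every zero of $Y$, so (F1) gives $1/T\le W_g+\delta$. Let $\delta\to0$. ◁

**Proof of Theorem 2.2:** Suppose that a blind schedule of diameter at most $T<+\infty$ exists, and let $Y$ be given by Lemma 4.1.

(a) Take for $\mu$ a basis of the additive group generated by the $\nu_j$. If $T_u=+\infty$, then $\Theta=0$. Lemma 4.2 then gives $W_g=0$, which contradicts Lemma 4.3. Thus $T_u=+\infty$ implies $T^*=+\infty$. The converse follows from (2.3).

(b) Take for $\mu$ the vector of the positive frequencies of $Y$. By symmetry, $\mathcal N(F)$ is the cross-polytope $\{a:\sum_j|a_j|\le1\}$. Its Minkowski summand $\mathcal N(g)$ has integer vertices. We claim that, up to translation, it is a point, a primitive segment or the whole cross-polytope.

This is clear for $d=1$. It is also clear for $d=2$, where $\mathcal N(F)$ is a square with primitive edges. For $d\ge3$, all two-dimensional faces are triangles, so every summand is a homothetic copy [4, Section 15.1]. The ratio is 0 or 1 because the edges are primitive.

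For a point or a primitive segment, Lemma 4.2 gives $W_g\le\Theta$. In the remaining case, $G$ has a single term, so all $v_j$ are parallel. The two extreme frequencies then give $\Theta\ge W=W_g$. In all cases $1/T\le W_g\le\Theta\le1/T_u$, and hence $T^*\ge T_u$. ◁

The above argument gives no bound that is uniform in the frequencies, since the exponents $a_j$ can be arbitrarily large. Theorem 2.3 rests on the following count.

**Proposition 4.4:** *For every $N\ge1$ and $\varepsilon>0$ there exists $c_N>0$ such that every sum (4.2) has at most $c_N(1+W\ell)^\varepsilon(1+\Theta\ell)$ zeros in any interval of length $\ell$.*

Its proof uses three published theorems. The first is a version of the Pila–Wilkie theorem [15]. It applies to sets definable in the structure $\mathbb R_{an}$, i.e., described by means of quantifiers, polynomials and analytic functions restricted to compact cubes.

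**(F2)** [5, Corollary 7.2] *Let $\mathcal Z_b\subseteq\mathbb R^d\times\mathbb R^d$ be a family definable in $\mathbb R_{an}$, and let $\varepsilon>0$. There is $c>0$ with the following property for all $b$ and all $Q\ge1$. If the points $(m,\varphi)\in\mathcal Z_b$ with $m\in\mathbb Z^d\cap[-Q,Q]^d$ have more than $cQ^\varepsilon$ different components $\varphi$, then $\mathcal Z_b$ contains a real-analytic arc $(m(s),\varphi(s))$, $0<s<1$, with $m$ semialgebraic and $\varphi$ non-constant.*

**(F3)** [1] *If $r\ge1$ complex-valued analytic functions $f_1,\dots,f_r$ on an interval are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**(F4)** [24], [10, Theorem 4.6] *For every algebraic family of subvarieties $Z_b\subseteq(\mathbb C^*)^d$ there is a finite set $\mathcal K\subset\mathbb Z^d\setminus\{0\}$ with the following property for all $b$. If $\mathcal H$ is a coset of an algebraic subgroup, and an irreducible component of $Z_b\cap\mathcal H$ has dimension greater than $\dim Z_b+\dim\mathcal H-d$, then $\zeta^k$ is constant on that component for some $k\in\mathcal K$.*

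**Proof of Proposition 4.4:** We use induction on $N$. For $N=1$ there are no zeros, so let $N\ge2$. Shifting time, shifting all frequencies and embedding the span of the $v_j$ in $\mathbb C^N$ change neither $W$ nor $\Theta$. We may therefore assume that the interval is $[0,\ell]$, that $\nu_1=0$ and that $p=N$.

For every rational subspace $U\subseteq\{\nu\in\mathbb R^N:\nu_1=0\}$, we prove the bound for all $\nu\in U$, with a constant that depends only on $U$ and $\varepsilon$. The largest $U$ gives the proposition. We use a second induction, on $d=\dim U$. The case $d=0$ is void because the frequencies are distinct.

Let $d\ge1$. Fix $a_1=0,a_2,\dots,a_N\in\mathbb Z^d$ that span $\mathbb R^d$ and parametrize $U$ by $\nu_j=a_j'\mu$. Below, $c$ denotes constants that depend only on these vectors and on $\varepsilon$. We have $0<|\mu|\le cW$.

Let $\Delta$ be the convex hull of the $a_j$. Apply (F4) to the zero sets of all $\mathbb C^N$-valued Laurent polynomials with exponents in $\Delta$. By (4.4), this family contains $Z(G)$. If $k'\mu=0$ for some $k\in\mathcal K$, then $\nu$ lies in one of finitely many rational subspaces of dimension $d-1$, and the second induction applies. We may thus assume that

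$$k'\mu\ne0\quad\text{for all }k\in\mathcal K. \tag{4.5}$$

We divide the zeros of $Y$ in $[0,\ell]$ into three classes.

*Class 1: zeros at which a non-empty proper subsum of (4.2) vanishes.* Passing to a subsum does not increase $W$ or $\Theta$. These zeros are bounded by the induction on $N$.

*Class 2: zeros of $g(E(\mu t))$.* This scalar sum is not identically zero, because $Y$ is not. By (4.4), its number of terms, the number of edges of $\mathcal N(g)$ and the lattice lengths of those edges are at most $c$. Join the vertices at which $a'\mu$ is smallest and largest by a path of edges. Lemma 4.2 gives $W_g\le c\,\Theta$, and (F1) bounds the number of these zeros by $c(1+\Theta\ell)$.

*Class 3: all other zeros.* Let $\mathcal Z$ be the set of $(m,\varphi)\in\mathbb R^d\times[0,1]^d$ such that

$$m+\varphi\in\mathbb R\mu,\qquad G(E(\varphi))=0,\qquad \sum_{j\in J}v_jE(\varphi)^{a_j}\ne0\ \text{ for }\emptyset\ne J\subsetneq\{1,\dots,N\}. \tag{4.6}$$

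With $\mu$, the $v_j$ and the coefficients of $G$ as parameters, these sets belong to one family definable in $\mathbb R_{an}$. A zero $t$ of Class 3 gives a point of $\mathcal Z$ by splitting $\mu t$ into its integer part $m$ and its fractional part $\varphi$. The entries of $m$ are bounded by $Q=1+|\mu|\ell$.

If two zeros $t\ne\tilde t$ give the same $\varphi$, then $\nu_j(t-\tilde t)\in\mathbb Z$ for all $j$. The $v_j$ are dependent because $Y(t)=0$, so $1/|t-\tilde t|\le\Theta$. Each $\varphi$ therefore comes from at most $1+\Theta\ell$ zeros. By (F2), it remains to show that $\mathcal Z$ contains no analytic arc with $m$ semialgebraic and $\varphi$ non-constant.

Suppose that such an arc exists, and write $m(s)+\varphi(s)=t(s)\mu$, with $t$ analytic. Let

$$\Lambda=\{k\in\mathbb Z^d:k'\varphi(s)\text{ is constant}\}.$$

The quotient $\mathbb Z^d/\Lambda$ is torsion-free and has rank $r\ge1$. The curve $E(\varphi(s))$ lies in a coset $\mathcal H$ of the $r$-dimensional torus $\{\zeta:\zeta^k=1\text{ for all }k\in\Lambda\}$. Its Zariski closure $\mathcal V$ is irreducible by analyticity, and $\mathcal V\subseteq Z(G)\cap\mathcal H$.

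If $\mathcal V=\mathcal H$, then $F$ vanishes on $\mathcal H$. Distinct characters of a torus are linearly independent, so the subsum over $J=\{j:a_j\in\Lambda\}$ also vanishes on $\mathcal H$. The set $J$ contains $1$, and it is proper because the $a_j$ span $\mathbb R^d$. This contradicts (4.6). Hence $\dim\mathcal V\le r-1$.

The entries of $m$ are algebraic over $\mathbb C(s)$, so those of $\varphi$ are algebraic over $\mathbb C(s,t)$. Apply (F3) to $r$ entries of $2\pi i\varphi$ that are independent over $\mathbb Q$ modulo constants. This gives

$$r+1\le\operatorname{trdeg}_{\mathbb C}\mathbb C(s,t)+\dim\mathcal V\le2+(r-1).$$

Consequently $\dim\mathcal V=r-1$, and $t$ is transcendental over $\mathbb C(s)$.

Since $\dim Z(G)+\dim\mathcal H-d\le r-2$, fact (F4) applies to a component of $Z(G)\cap\mathcal H$ that contains $\mathcal V$. Thus $k'\varphi(s)$ is constant for some $k\in\mathcal K$, and

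$$(k'\mu)\,t(s)=k'm(s)+\text{const}.$$

By (4.5), $t$ is algebraic over $\mathbb C(s)$, a contradiction. ◁

**Proof of Theorem 2.3:** Let $\bar c=\max_{N\le n}c_N$.

(a) Given a blind schedule of diameter at most $T$, apply Proposition 4.4 with $\ell=T_u$ to the sum of Lemma 4.1. By (2.3), $1+WT_u\le2\Omega T_u/\pi\le\Omega T_u$. Also $\Theta T_u\le1$. Therefore

$$T_u/T\le2\bar c\,(\Omega T_u)^\varepsilon,$$

which gives (2.8) with $c=1/(2\bar c)$.

(b) If $x\ne0$ is the difference of two initial states, then $Ce^{At}x$ is a sum (4.2) whose coefficients are the images of eigenvectors. As in Lemma 4.1, $W\le\Omega/\pi$ and $\Theta\le1/T_u$. By Proposition 4.4, the number of its zeros in the interval does not exceed (2.9). ◁

**Proof of Theorem 2.4:** (a) Consider $\dot x_j=ijx_j$ for $|j|\le d$, with $x_{-j}=\bar x_j$. Choose $s_0=0,s_1,\dots,s_{d-1}$, with $s_l$ close to $2\pi l/d$, so that every $d\times d$ minor of the matrix $(e^{ijs_l})_{j,l}$ is non-zero. This is possible because each minor is a non-zero analytic function of the $s_l$, and a common shift only multiplies it by a non-zero factor. Let $\ker C$ be the span of the $d$ columns of this matrix.

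The solution $x_j(t)=e^{ijt}$ shows that the periodic schedule $\{s_l+2\pi k\}$ is blind, and so is the uniform schedule with period $2\pi$. The diameter of the former is arbitrarily close to $2\pi/d$.

A non-zero vector in the complexification of $\ker C$ has at most $d-1$ zero entries. For $\tau\notin2\pi\mathbb Z$, an eigenvector of $e^{A\tau}$ has no two adjacent non-zero entries, so it has at least $d$ zero entries. Hence the system is observable and $T_u=2\pi$.

(b) Consider system (3.2). The function $\psi$ in (3.3) differs from $2\cos\big(t\sum_j\mu_j/2\big)$ by at most $2^d\kappa$. For small $\kappa$ it changes sign near every zero of this cosine. Shifting time to a zero of $\psi$, we obtain

$$T^*\le\frac{2\pi}{\mu_1+\dots+\mu_d}+o(1)\qquad\text{as }\kappa\to0. \tag{4.7}$$

Let $C_a$ be the column of the complexified output matrix that corresponds to $x_a$. Its support is

$$\{b\in\mathcal B:b_j=a_j/2\text{ whenever }a_j\ne0\}.$$

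These supports are non-empty and distinct. Hence the system is observable and any two columns are independent.

Take a blind periodic schedule that repeats after time $\tau$. The complex vectors that satisfy (2.2) form an $e^{A\tau}$-invariant subspace, which contains an eigenvector $x$ of $e^{A\tau}$. For $a,\tilde a$ in the support of $x$, we have $(a-\tilde a)'\mu\in(2\pi/\tau)\mathbb Z$. By rational independence, this support lies on a line. It has at least three points because $Cx=0$. It is therefore of the form $\{a-q,a,a+q\}$, with $q\in\{-1,0,1\}^d$ and with $a_j=0$ whenever $q_j\ne0$.

Suppose that $q_j$ and $q_l$ are non-zero for some $j\ne l$. Then the support of $C_a$ contains a point $b$ with $b_j=q_j/2$ and $b_l=-q_l/2$. This point lies outside the supports of $C_{a\pm q}$, which forces $x_a=0$, a contradiction. Hence $q$ has only one non-zero entry, say $q_j$.

The relation among three pairwise independent columns is unique up to a scalar. Thus $Ce^{At_k}x=0$ implies $e^{i\mu_jt_k}=1$, and the schedule has diameter at least $2\pi/\mu_j$.

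Conversely, for each $j$, the three columns $C_a$ with $a_l=1$ for all $l\ne j$ are supported on a common two-point set. They are dependent, so the period $2\pi/\mu_j$ is blind by (2.4). We conclude that

$$T_u=T_{per}=2\pi/\max_j\mu_j.$$

In view of (4.7), it suffices to take all $\mu_j$ close to 1 and then $\kappa$ small. ◁

## 5. Concluding Remarks

For a detectable linear system, the rank tests of uniform sampling decide whether observers exist for every diameter. They give the exact limit on the diameter when the frequencies are rationally independent, and they give it within the factor in (2.8) in general. The predictor structure of [8] tolerates every diameter below the limit, provided that its gains may depend on past sampling times.

Our proof does not give an explicit value of $c(n,\varepsilon)$, and we do not know whether (2.8) holds with $\varepsilon=0$. If it does, Theorem 2.4(a) shows that the constant cannot be better than of order $1/n$. The constants in (2.7) come from a compactness argument, so the growth of the noise gain as $T$ approaches $T^*$ also remains to be determined.
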